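\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Estimating Causal Excursion Effects on Binary Outcomes\\ over Arbitrarily Long Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a micro-randomized trial, a binary proximal outcome often records whether an event occurs in a window of $\Delta$ decision points. The per-decision estimators of Bao et al.\ are consistent and asymptotically normal for fixed $\Delta$, but their variance can grow exponentially in $\Delta$. We replace the per-decision weight by a signed recursion, indexed by the number $m$ of untreated decision points after which a treatment has washed out. For $m\ge\Delta-1$ no washout is assumed, and the recursion returns per-decision weighting. If the probability $\kappa$ of $m$ successive non-treatments is at least $1/2$, it returns an unbiased pseudo-outcome with values in $[0,2]$. The resulting estimator is root-$n$ consistent and asymptotically normal however long the window is, under history-dependent randomization and arbitrary serial dependence among the events. The threshold $1/2$ is sharp. Below it, for $n$ individuals, $T$ decision points and long windows, the minimax error is of order $n^{-1/2}+M^{-\kappa/(2-2\kappa)}(\log M)^{-1/2}$ with $M=n\lceil T/\Delta\rceil$, and a second estimator attains it. We also show that some restriction beyond the usual causal assumptions is necessary for long windows.
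\end{abstract}

\section{Introduction}

Mobile health interventions are often developed through micro-randomized trials (MRTs), which randomize each participant many times (Klasnja et al., 2015). The usual estimand is the causal excursion effect of one treatment on a proximal outcome (Boruvka et al., 2018). A binary proximal outcome typically records whether an event, such as opening an app, takes place within $\Delta$ decision points. The effect is then commonly defined with all further treatments in that window withheld.

The trial does not withhold them. The estimator for the marginal excursion effect (EMEE) of Qian et al.\ (2021) corrects for this with a product of $\Delta-1$ inverse probability weights. Bao et al.\ (2023) stop the product at the first event, an idea related to the per-decision importance sampling of Precup et al.\ (2000). Their main theorems state that this estimator (pd-EMEE) and an augmented version (pd-EMEE2) are consistent and asymptotically normal when $\Delta$ and the number $T$ of decision points are fixed. Both discard the part of the outcome that follows the first further treatment. Their variance can therefore still be exponential in $\Delta$, and we show that they can be inconsistent once $\Delta$ exceeds a multiple of $\log(nT)$.

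Later work improved other aspects of the problem. Cheng et al.\ (2026) obtained efficient estimators for $\Delta=1$ under working assumptions. Shi and Dempsey (2025) developed doubly robust estimators, including for lagged effects and for $T\to\infty$. In off-policy evaluation, exponential dependence on the horizon is avoided by assuming Markov or mixing dynamics (Kallus and Uehara, 2020; Hu and Wager, 2023). To our knowledge, no guarantee that is uniform in $\Delta$ has been given for the present estimand.

Our main contribution is such a guarantee, together with the exact condition on the design under which it is possible. Suppose that a treatment no longer affects events after $m$ untreated decision points. This is the finite-carryover condition used for switchback experiments (Bojinov et al., 2023). It is vacuous when $m\ge\Delta-1$, and it never restricts how untreated events depend on one another. Let $\kappa$ be the probability of $m$ successive non-treatments.
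\begin{enumerate}
\item If $\kappa\ge1/2$, an explicit estimator is root-$n$ consistent and asymptotically normal, with a consistent sandwich variance, while $T$ and $\Delta$ may grow with $n$ (Theorem~\ref{thm:main}). A data-driven version has this property and is also valid for fixed $\Delta$ without any washout (Corollary~\ref{cor:pretest}).
\item If $\kappa<1/2$, a second estimator converges at a polynomial rate, uniformly in $\Delta$ (Theorem~\ref{thm:second}).
\item Both rates are minimax optimal, so the threshold $1/2$ cannot be lowered (Theorem~\ref{thm:minimax}). If the washout condition is simply dropped, no estimator is uniformly consistent for long windows (Proposition~\ref{prop:fail}).
\end{enumerate}

The intuition is that a further treatment hides only the next $m$ sub-outcomes, and the rest of the window remains informative. For $m=1$ and a constant randomization probability $p$, a single window is a binary string with independently erased entries, and we ask whether the string is all zero. This problem is known as lossy population recovery. Its unbiased estimator, a power of $-p/(1-p)$, is of the type introduced by Goodman (1949) and Good and Toulmin (1956), and it is bounded when $p\le1/2$ (Dvir et al., 2012). Moitra and Saks (2013) treated $p>1/2$ by linear programming. Polyanskiy et al.\ (2017) found the transition at $1/2$ and the optimal exponent; see also De et al.\ (2017) and Polyanskiy and Wu (2019). We borrow these ideas. In an MRT, however, erasures come in overlapping bursts, their probabilities depend on earlier outcomes, and the windows overlap. Our main new tools are a recursion that stays bounded under such erasures and an exact reduction of them to binomial thinning.

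Section~\ref{sec:def} gives the assumptions and the recursion. Sections~\ref{sec:first} and~\ref{sec:second} present the two estimators, and Section~\ref{sec:opt} shows their optimality. Section~\ref{sec:num} compares variances, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

\subsection{Motivating Example: Drink Less MRT}

Drink Less randomized 349 participants daily for 30 days, sending a notification with probability $0.6$ (Bell et al., 2020). Bao et al.\ (2023) analyzed app use over windows of one to five days. A 14-day window that is randomized throughout contains no further notification with probability $0.4^{13}<10^{-5}$. Among $349\times30$ such windows, fewer than $0.1$ are expected to be free of further notifications. Per-decision weighting would then most likely give weight zero to every window without app use.

\section{Definitions and Assumptions}\label{sec:def}

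\subsection{Notation and MRT Data Structure}

We observe $n\ge2$ independent copies of $(X_1,A_1,\ldots,X_{T+\Delta-1},A_{T+\Delta-1},X_{T+\Delta})$, and $\Pn$ denotes the average over them. Here $A_j\in\{0,1\}$ is the treatment at decision point $j$, and $X_j$ is what is recorded just before it. An overbar denotes a sequence, and $\bar0_k$ is a sequence of $k$ zeros. The history is $H_j=(\bar X_j,\bar A_{j-1})$. The probability $p_j=P(A_j=1\mid H_j)$ is known. It is zero when the availability indicator $I_j$, a component of $X_j$, is zero. Effects are studied at $t=1,\ldots,T$. If randomization ends at $T$, then $p_j=0$ for $j>T$.

The binary sub-outcome $R_{j+1}$, a component of $X_{j+1}$, indicates an event between decision points $j$ and $j+1$. The proximal outcome is $Y_{t,\Delta}=\max(R_{t+1},\ldots,R_{t+\Delta})$.

\subsection{Potential Outcomes and Causal Excursion Effects}

Let $\mathcal X$ be the collection of all potential outcomes $X_j(\bar a_{j-1})$, and let $\cG_t=\sigma(\mathcal X,\bar A_t)$. Write
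\[
Y_t(a)=Y_{t,\Delta}(\bar A_{t-1},a,\bar0_{\Delta-1}),\qquad Y_t^\circ=Y_t(A_t).
\]
Thus $Y_t^\circ$ is the outcome that would have been seen had treatment stopped after $t$. For a moderator $S_t$ of fixed dimension, computed from $H_t$, we use the model of Bao et al.\ (2023):
\begin{equation}\label{eq:model}
\log\frac{E\{Y_t(1)\mid S_t,I_t=1\}}{E\{Y_t(0)\mid S_t,I_t=1\}}=S_t^\top\beta^*,\qquad 1\le t\le T.
\end{equation}

\subsection{Causal Assumptions and Washout}

\begin{asu}[Consistency]\label{a1}
There is no interference, and $X_j=X_j(\bar A_{j-1})$.
\end{asu}
\begin{asu}[Sequential randomization]\label{a2}
$P(A_j=1\mid H_j,\mathcal X)=p_j$.
\end{asu}
\begin{asu}[Positivity]\label{a3}
$p_j\le\bar p<1$ for all $j$, and $p_t\ge\underline p>0$ whenever $t\le T$ and $I_t=1$.
\end{asu}
\begin{asu}[Maximum property]\label{a4}
$Y_{t,\Delta}(\bar a_{t+\Delta-1})=\max_{0\le s<\Delta}R_{t+s+1}(\bar a_{t+s})$.
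\end{asu}
\begin{asu}[Washout of length $m\ge1$]\label{a5}
For $1\le t\le T$, $m<s<\Delta$ and every treatment sequence,
$R_{t+s+1}(\bar a_{t+s-m},\bar0_m)=R_{t+s+1}(\bar a_t,\bar0_s)$.
\end{asu}

Assumptions~\ref{a1}--\ref{a4} are those of Bao et al.\ (2023), with ignorability written in the joint form that randomization guarantees. Assumption~\ref{a5} becomes weaker as $m$ grows and is empty for $m\ge\Delta-1$. It holds with $m=1$ in the simulation model of Bao et al.\ and under the no-carryover condition (C1) of Cheng et al.\ (2026). It allows latent heterogeneity, trends and long memory in the events, as well as lasting effects on covariates. It excludes, for example, a notification that permanently changes a participant's unprompted app use.

Let $\kappa\in(0,1)$ be a constant such that, almost surely,
\begin{equation}\label{eq:kappa}
\prod_{j=u-m+1}^{u}(1-p_j)\ge\kappa\quad\text{for all }u,
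\end{equation}
where $p_j=0$ for $j\le0$. The value $\kappa=(1-\bar p)^m$ is always allowed. Put $b=(1-\kappa)/\kappa$.

\subsection{Identification through a Bounded Pseudo-Outcome}

Fix $t$, and call decision point $t+s$ \emph{lag} $s$. Define
\[
w_s=\frac{1-A_{t+s}}{1-p_{t+s}}\ \ (s\ge1),\qquad w_s=1\ \ (s\le0),\qquad w(l,s]=\prod_{u=l+1}^sw_u .
\]
Lag $s$ is \emph{clean} if $w(s-m,s]>0$. It is a \emph{clean event} if also $R_{t+s+1}=1$. Set $Z_s=1$ for $s<0$, and for $s=0,\ldots,\Delta-1$ set
\begin{equation}\label{eq:rec}
Z_s=\begin{cases}\displaystyle\sum_{u=s-m+1}^{s}(1-w_u)\,w(u,s]\,Z_{u-1}&\text{if $s$ is a clean event},\\[2mm]
Z_{s-1}&\text{otherwise}.\end{cases}
\end{equation}
Our pseudo-outcome is $\tilde Y_t=1-Z_{\Delta-1}$. For $m=1$ it equals $1-\prod_{s=0}^{\Delta-1}(1-w_sR_{t+s+1})$. For comparison, the per-decision weight $W_t$ of Bao et al.\ is the product of those $w_s$, $1\le s<\Delta$, for which $R_{t+1}=\cdots=R_{t+s}=0$.

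\begin{prop}\label{prop:pseudo}
Under Assumptions~\ref{a1}--\ref{a5}, the following hold for every $\Delta$.
\begin{enumerate}
\item[(a)] $E(\tilde Y_t\mid\cG_t)=Y_t^\circ$.
\item[(b)] If $\kappa\ge1/2$, then $0\le\tilde Y_t\le2$ and $\Var(\tilde Y_t\mid\cG_t)\le b\le1$.
\item[(c)] If $\kappa\ge1/2$, then $|\tilde Y_t-Y_t^\circ|\le|W_tY_{t,\Delta}-Y_t^\circ|$ almost surely.
\item[(d)] If $m\ge\Delta-1$, then $\tilde Y_t=W_tY_{t,\Delta}$.
\end{enumerate}
\end{prop}

Part (a) identifies the effect \eqref{eq:model} from $\tilde Y_t$. The threshold in (b) arises because the coefficients in \eqref{eq:rec} share one sign, so their absolute values add up to $w(s-m,s]-1\le b$. By (c), $\tilde Y_t$ is at least as close to the counterfactual outcome as the per-decision weighted outcome is, in every window.

\section{wo-EMEE: An Estimator Using Washout Weights}\label{sec:first}

Let $\mu_t(H_t,a)\in[0,1]$ be a working model for $E\{Y_t(a)\mid H_t\}$, and let $v_t=v_t(S_t)\in[0,1]$ be a prespecified weight. For pseudo-outcomes $y=(y_1,\ldots,y_T)$, define
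\begin{align}
U(\beta;\mu,y)&=\frac1T\sum_{t=1}^TI_tv_tS_t\bigl\{e^{-S_t^\top\beta}\,\Gamma_t(1)-\Gamma_t(0)\bigr\},\label{eq:ee}\\
\Gamma_t(a)&=\mu_t(H_t,a)+\frac{\one(A_t=a)}{P(A_t=a\mid H_t)}\{y_t-\mu_t(H_t,a)\}.\nonumber
\end{align}
Terms with $I_t=0$ are zero. With $y_t=W_tY_{t,\Delta}$, this is the pd-EMEE2 estimating function with its lagged working models set to zero.

\begin{asu}[Regularity]\label{a6}
For a constant $C_0$, $\|S_t\|\le C_0$, $\|\beta^*\|\le C_0$, and the smallest eigenvalue of $J=T^{-1}\sum_tE\{I_tv_tY_t(0)S_tS_t^\top\}$ is at least $1/C_0$.
\end{asu}

The working model may be fixed in advance or cross-fitted (Chernozhukov et al., 2018). In the latter case the individuals are split into halves, and each half uses a fit $\hat\mu$ from the other. Let $\Theta=\{\beta:\|\beta\|\le C_0+1\}$. The estimator $\hat\beta$, which we call wo-EMEE (``wo'' for washout), minimizes $\|\Pn U(\beta;\hat\mu,\tilde Y)\|$ over $\Theta$. Its variance estimator is
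\[
\hat\Sigma=\hat J^{-1}\,\Pn(UU^\top)\,\hat J^{-1},\qquad \hat J=-\Pn\partial_\beta U,
\]
evaluated at $(\hat\beta;\hat\mu,\tilde Y)$.

In all limits $n\to\infty$, while $T$, $\Delta$ and the distribution may change with $n$. The constants $C_0,\underline p,\bar p$ are fixed. We say that \emph{Condition N holds for $y$} if there are nonrandom working models $\mu^\dagger$ such that the smallest eigenvalue $\lambda_n$ of $\Omega=\Var\{U(\beta^*;\mu^\dagger,y)\}$ satisfies
\[
n\lambda_n\to\infty,\qquad \|\hat\mu-\mu^\dagger\|^2=o_p(T\lambda_n).
\]
Here $\|\mu\|^2=T^{-1}\sum_{t,a}\int\mu_t(H_t,a)^2\,dP$. For a fixed distribution, this asks only that $\Omega$ be nonsingular and that $\hat\mu$ converge to some limit.

\begin{thm}\label{thm:main}
Assume model \eqref{eq:model} and Assumptions~\ref{a1}--\ref{a6}. Suppose that either (a) $\kappa\ge1/2$, or (b) $\Delta\le\Delta_0$ for a constant $\Delta_0$. Then
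\[
\bigl(E\|\hat\beta-\beta^*\|^2\bigr)^{1/2}\le Cn^{-1/2},
\]
where $C$ depends only on $C_0,\underline p,\bar p$ and, in case (b), on $\Delta_0$. If Condition N holds for $\tilde Y$, then with $\Sigma=J^{-1}\Omega J^{-1}$ and any nonzero vectors $c=c_n$,
\begin{equation}\label{eq:can}
\frac{c^\top\hat\Sigma c}{c^\top\Sigma c}\stackrel{p}{\to}1,\qquad
\frac{\sqrt n\,c^\top(\hat\beta-\beta^*)}{(c^\top\hat\Sigma c)^{1/2}}\stackrel{d}{\to}N(0,1).
\end{equation}
\end{thm}

Case (b) with $m=\Delta$ needs no washout. It gives the conclusion of Bao et al.\ (2023) for bounded moderators. Case (a) removes every restriction on the window length. Neither case needs a correct working model.

One estimator can serve both settings, by means of a specification test in the manner of Hausman (1978). Choose $m$ with $\kappa\ge1/2$. Report $(\hat\beta,\hat\Sigma)$ if
\begin{equation}\label{eq:test}
\sup_{\beta\in\Theta}\bigl\|\Pn\{U(\beta;0,\tilde Y)-U(\beta;0,WY)\}\bigr\|\le(1-\bar p)^{-\Delta}n^{-1/4},
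\end{equation}
where $WY=(W_tY_{t,\Delta})_{t\le T}$. Otherwise report the pair computed from $WY$.

\begin{cor}\label{cor:pretest}
The reported estimator is consistent, and its studentized version converges to $N(0,1)$, in each of two situations:
\begin{enumerate}
\item[(i)] the hypotheses of Theorem~\ref{thm:main}(a) hold, including Condition N;
\item[(ii)] $T$, $\Delta$ and the distribution are fixed, model \eqref{eq:model} and Assumptions~\ref{a1}--\ref{a4} and~\ref{a6} hold, and Condition N holds for $\tilde Y$ and $WY$. No washout is assumed.
\end{enumerate}
\end{cor}

\begin{rmk}\label{rmk:approx}
\textit{(Approximate washout.)} Let $\kappa\ge1/2$ and drop Assumption~\ref{a5}. Let $\eta$ be the average over $t$ of the probability that some clean lag $s$ has $R_{t+s+1}\ne R_{t+s+1}(\bar A_t,\bar0_s)$. Then the error bound in Theorem~\ref{thm:main} becomes $C(n^{-1/2}+\eta)$, with $C$ still free of $T$ and $\Delta$. See Supplementary Material~\ref{app:main}.
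\end{rmk}

\section{wo-EMEE2: Frequent Treatment and Long Washout}\label{sec:second}

In this section $m$ is fixed and $\kappa=(1-\bar p)^m<1/2$, so that $b>1$. The recursion \eqref{eq:rec} can now grow exponentially, and we accept a small bias to control the variance. We first turn each window into a count whose distribution is a binomial mixture.

\begin{alg}\label{alg}
For each individual and each $t$, use fresh random numbers as follows.

\textbf{Step 1.} Draw marks $\tilde A_s$ for $-m<s<\Delta$. For $s\le0$, let $\tilde A_s$ be Bernoulli$(\bar p)$. For $s\ge1$, let $\tilde A_s=1$ if $A_{t+s}=1$, and otherwise let it be Bernoulli$\{(\bar p-p_{t+s})/(1-p_{t+s})\}$.

\textbf{Step 2.} Start with $K_t=0$ and scan $s=\Delta-1,\ldots,0$. Whenever $R_{t+s+1}=1$ and $\tilde A_{s-m+1}=\cdots=\tilde A_s=0$, add one to $K_t$ and redraw these $m$ marks as independent Bernoulli$(\bar p)$ variables conditioned on not all being zero.
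\end{alg}

\begin{prop}\label{prop:thin}
Under Assumptions~\ref{a1}--\ref{a5} and given $\cG_t$, the count $K_t$ is distributed as $\Bin(N,\kappa)$ for a random $N\in\{0,\ldots,\Delta\}$ that is zero if and only if $Y_t^\circ=0$.
\end{prop}

Let $M=n\lceil T/\Delta\rceil$, which counts non-overlapping windows. We use the linear program of Polyanskiy et al.\ (2017) with $M$ as the sample size. That is, $h$ attains
\begin{equation}\label{eq:lp}
\varepsilon=\min_{h\in\mathbb R^{\Delta+1}}\Bigl[\max_{0\le N\le\Delta}\bigl|Eh\{\Bin(N,\kappa)\}-\one(N=0)\bigr|+M^{-1/2}\max_k|h(k)|\Bigr].
\end{equation}
The estimator $\tilde\beta$, called wo-EMEE2, and its variance estimator are computed as in Section~\ref{sec:first} from $y_t=1-h(K_t)$. Define
\[
\rho(M)=M^{-1/(2b)}(\log M)^{-1/2}.
\]

\begin{thm}\label{thm:second}
Assume model \eqref{eq:model}, Assumptions~\ref{a1}--\ref{a6}, and $\kappa=(1-\bar p)^m<1/2$. For all $n,T,\Delta$,
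\[
\bigl(E\|\tilde\beta-\beta^*\|^2\bigr)^{1/2}\le C(n^{-1/2}+\varepsilon),\qquad
\varepsilon\le\min\{b^\Delta M^{-1/2},\,C\rho(M)\},
\]
where $C$ depends only on $C_0,\underline p,\bar p,m$. If Condition N holds for $Y^\circ$ and $n\varepsilon^2=o(\lambda_n)$, then \eqref{eq:can} holds for $\tilde\beta$, with $\Sigma$ computed from $Y^\circ$.
\end{thm}

\begin{rmk}
\textit{(Long trials.)} If $\lambda_n$ is bounded away from zero, then $T/\Delta\ge n^{b-1}$ suffices for normality. The variance is then the same as if every $Y_t^\circ$ had been observed. For $\bar p=0.6$ and $m=1$, we have $\rho(M)=M^{-1/3}(\log M)^{-1/2}$, and the requirement is $T/\Delta\ge\sqrt n$.
\end{rmk}

\section{Optimality}\label{sec:opt}

In this section $I_t=S_t=1$ and $p_j=p\in(0,1)$ for all $j\le T+\Delta-1$. Fix $m$ and let $\kappa=(1-p)^m$. Let $\mathcal P$ consist of the distributions that satisfy model \eqref{eq:model}, Assumptions~\ref{a1}--\ref{a5}, and $EY_t(a)\ge1/2$ for all $t$ and $a$. The minimax error, over all estimators including randomized ones, is
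\[
\mathcal R=\inf_{\check\beta}\sup_{P\in\mathcal P}\{E_P(\check\beta-\beta^*)^2\}^{1/2}.
\]

\begin{thm}\label{thm:minimax}
The following hold, with constants depending only on $p$ and $m$.
\begin{enumerate}
\item[(a)] If $\kappa\ge1/2$, then $\mathcal R\asymp n^{-1/2}$ for all $n,T,\Delta$.
\item[(b)] If $\kappa<1/2$ and $\Delta\ge m\max(2,\log^2M)$, then $\mathcal R\asymp n^{-1/2}+\rho(M)$.
\item[(c)] If $\kappa<1/2$, $T\le\Delta$, and $n,\Delta\to\infty$ at any rates, then $\sqrt n\,\mathcal R\to\infty$.
\end{enumerate}
\end{thm}

Hence root-$n$ estimation uniformly over $T$ and $\Delta$ is possible if and only if $(1-p)^m\ge1/2$. The next result shows that washout alone does not rescue the per-decision estimators, and that Assumption~\ref{a5} cannot be dropped.

\begin{prop}\label{prop:fail}
Let $\Delta\ge2$.
\begin{enumerate}
\item[(a)] Whatever the distribution, with probability at least $1-nT(1-p)^{\Delta-1}$ the pd-EMEE estimating equation has a root with $\beta=0$.
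\item[(b)] If $T=1$ and $n(1-p)^\Delta\le1/2$, then pd-EMEE2, with any regression method, has mean absolute error at least $(\log2)/4$ at some member of $\mathcal P$ with washout length one.
\item[(c)] If Assumption~\ref{a5} is removed from the definition of $\mathcal P$ and $nT(1-p)^\Delta\le1/2$, then $\mathcal R\ge(\log2)/4$.
\end{enumerate}
\end{prop}

\section{Numerical Comparison}\label{sec:num}

We use the model in which Bao et al.\ (2023) study efficiency analytically: $T=1$, with independent Bernoulli$(q)$ sub-outcomes that treatment does not affect. We set $p=0.2$ and $(1-q)^\Delta=1/2$. EMEE and pd-EMEE fit an intercept, pd-EMEE2 is given the true regressions, and wo-EMEE uses $m=1$ and $\mu=1/2$. Table~\ref{tab} evaluates the exact formulas of Supplementary Material~\ref{app:num}. The gain is small for short windows and exponential for long ones. It comes from using washout, which the other three estimators do not assume.

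\begin{table}[ht]
\centering
\caption{Asymptotic variance, relative to that obtained by observing $Y_1^\circ$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\Delta$&EMEE&pd-EMEE&pd-EMEE2&wo-EMEE\\
\midrule
3&1.56&1.40&1.31&1.27\\
10&7.45&5.20&3.72&1.35\\
30&646&365&135&1.37\\
120&$3.4\times10^{11}$&$1.8\times10^{11}$&$1.9\times10^{10}$&1.38\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For an outcome with the maximum property, the cost of further treatments can be tied to how long they act instead of how long the window is. This gives a design rule: if $m$ successive non-treatments always have probability at least $1/2$, windows of every length can be analyzed at the usual rate.

The results have limits. The uniform guarantees need an upper bound on the washout length. Liu and Zhong (2026) study tests of such bounds in switchback experiments. Corollary~\ref{cor:pretest}(ii) is a statement about a fixed distribution, and like other pretests it gives no uniform protection against small violations. We prove optimal rates, not optimal constants. When $\kappa<1/2$ and $\Delta<m\log^2M$, our bounds need not match. Finally, we do not cover cumulative outcomes, such as a step total crossing a threshold, which Bao et al.\ handle through a generalized maximum property.

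\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bao, Y., Bell, L., Williamson, E., Garnett, C. and Qian, T. (2023). Estimating causal effects for binary outcomes using per-decision inverse probability weighting. arXiv:2308.12260.

Bell, L. et al.\ (2020). Notifications to improve engagement with an alcohol reduction app: protocol for a micro-randomized trial. \emph{JMIR Research Protocols} 9, e18690.

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. \emph{Management Science} 69, 3759--3777.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. \emph{J. Amer. Statist. Assoc.} 113, 1112--1121.

Cheng, Z., Bell, L. and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. \emph{Electron. J. Statist.} 20(2). arXiv:2311.16529.

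Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. \emph{Proc. ITCS}.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. \emph{Ann. Math. Statist.} 20, 572--579.

Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51. arXiv:2110.12343.

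Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} 21(167).

Klasnja, P. et al.\ (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. \emph{Health Psychology} 34, 1220--1228.

Liu, J. and Zhong, L. (2026). Randomization tests in switchback experiments. arXiv:2602.23257.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS}.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT}. arXiv:1702.05574.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Precup, D., Sutton, R. S. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. \emph{Proc. ICML}.

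Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. \emph{Biometrika} 108, 507--527.

Shi, J. and Dempsey, W. (2025). A meta-learning method for estimation of causal excursion effects to assess time-varying moderation. \emph{Biometrics}. arXiv:2306.16297.

Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

}

\appendix
\numberwithin{equation}{section}
\section*{Supplementary Materials}

\section{Proof of Proposition~\ref{prop:pseudo}}

Let $r_s=R_{t+s+1}(\bar A_t,\bar0_s)$. These variables are $\cG_t$-measurable, and $Y_t^\circ=\max_sr_s$. At a clean lag, $R_{t+s+1}=r_s$. This follows from Assumption~\ref{a1} if $s\le m$, and from Assumptions~\ref{a1} and~\ref{a5} otherwise.

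Define $G(l,s)=\sum_{u=l+1}^s(1-w_u)w(u,s]Z_{u-1}$. Splitting the sum and telescoping give, respectively,
\begin{align}
G(l,s)&=w(k,s]\,G(l,k)+G(k,s)&&\text{for }l\le k\le s,\label{eq:split}\\
G(l,s)&=z\{1-w(l,s]\}&&\text{if }Z_l=\cdots=Z_{s-1}=z.\label{eq:tele}
\end{align}
We claim that at every lag, clean or not,
\begin{equation}\label{eq:key}
Z_s=(1-r_s)Z_{s-1}+r_s\,G(s-m,s).
\end{equation}
At a clean lag this is \eqref{eq:rec}. Otherwise, let $u\ge1$ be the last treated lag in $(s-m,s]$. None of the lags $u,\ldots,s$ is clean, so $Z_{u-1}=\cdots=Z_s$. Since $w(u-1,s]=0$, \eqref{eq:split} and \eqref{eq:tele} give $G(s-m,s)=G(u-1,s)=Z_{s-1}$. This proves \eqref{eq:key}.

\textbf{Part (a).} If $Y_t^\circ=0$, there is no clean event and $\tilde Y_t=0$. Otherwise let $s$ be the last lag with $r_s=1$, which is $\cG_t$-measurable. By \eqref{eq:key}, $Z_{\Delta-1}=G(s-m,s)$. Its terms with $u\le0$ vanish. For $u\ge1$, $Z_{u-1}$ is $\cG_{t+u-1}$-measurable, and $E(w_u\mid\cG_{t+u-1})=1$ by Assumption~\ref{a2}. Integrating out $w_s,w_{s-1},\ldots,w_u$ in turn shows that term $u$ has conditional mean zero. Hence $E(\tilde Y_t\mid\cG_t)=1$.

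\textbf{Part (b).} At a clean event all weights in \eqref{eq:rec} are at least one. Therefore
\begin{equation}\label{eq:contract}
|Z_s|\le\{w(s-m,s]-1\}\max_{s-m\le u<s}|Z_u|\le b\max_{s-m\le u<s}|Z_u|.
\end{equation}
If $b\le1$, induction gives $-b\le Z_s\le1$, so $0\le\tilde Y_t\le2$. This step does not use washout. When $Y_t^\circ=1$, take conditional expectations in $(1-Z_{\Delta-1})(Z_{\Delta-1}+b)\ge0$ to get $E(Z_{\Delta-1}^2\mid\cG_t)\le b$. When $Y_t^\circ=0$, the conditional variance is zero.

\textbf{Parts (c) and (d).} If $Y_t^\circ=0$, then $\tilde Y_t=0$. Also $W_tY_{t,\Delta}=0$, because any observed event must be preceded by a further treatment. Now let $Y_t^\circ=1$, and let $s_0$ be the first lag with $r_{s_0}=1$.

Suppose that one of the lags $1,\ldots,s_0$ is treated. No event precedes the first such treatment, so $W_t=0$, and (c) follows from (b). If $m\ge\Delta-1$, there is no clean event, which gives (d).

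Suppose that none is treated. Then $W_tY_{t,\Delta}=w(0,s_0]$, and $Z_{s_0}=-z_0$ with
\[
0\le z_0=w(s_0-m,s_0]-1\le W_tY_{t,\Delta}-1.
\]
Let $s_0<s_1<\cdots<s_k$ be the clean events in $[s_0,s_0+m]$. Since $s_k$ is clean, none of the lags $1,\ldots,s_k$ is treated. For $i\ge1$, split $G(s_{i-1}-m,s_i)$ at $s_{i-1}$. By \eqref{eq:split} and \eqref{eq:tele}, it equals $Z_{s_{i-1}}$. Now split it at $s_i-m\le s_0$, and use $Z_u=1$ for $u<s_0$. Comparing the two expressions gives
\begin{equation}\label{eq:incr}
Z_{s_i}-Z_{s_{i-1}}=w(s_i-m,s_i]\,\{w(s_{i-1}-m,s_i-m]-1\}\ge0 .
\end{equation}
If $m\ge\Delta-1$, these increments vanish and $z_0=W_tY_{t,\Delta}-1$, which proves (d).

If $\kappa\ge1/2$, the first factor in \eqref{eq:incr} is at most $2$. Since $\sum_i(x_i-1)\le\prod_ix_i-1$ for $x_i\ge1$, the increments sum to at most $2\{w(s_0-m,s_k-m]-1\}\le2z_0$. Thus $|Z_s|\le z_0$ for $s_0\le s\le s_0+m$, and \eqref{eq:contract} extends this to all later lags. This proves (c). \qed

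\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Below, $C$ may change from line to line but does not depend on $n,T,\Delta$. For a function $F$ on $\Theta$, let $\|F\|_*=\sup_\Theta(\|F\|+\|\partial_\beta F\|)$.

Expanding the exponential in \eqref{eq:ee} gives $U(\beta)=\sum_{k\ge0}(-1)^kU_k[\beta^{\otimes k}]/k!$, with tensor coefficients
\[
U_k=T^{-1}\sum_tI_tv_tS_t^{\otimes(k+1)}\{\Gamma_t(1)-\one(k=0)\Gamma_t(0)\}.
\]
For any series $F$ of this form, $\|F\|_*\le\sum_kC^{k+1}\|F_k\|/k!$, with the Euclidean norm on tensors. Minkowski's inequality then shows that
\begin{equation}\label{eq:series}
(E\|F_k\|^2)^{1/2}\le C_0^{k+1}x\ \text{ for all }k\quad\Longrightarrow\quad(E\|F\|_*^2)^{1/2}\le Cx .
\end{equation}

The terms of $U$ that involve $\mu$ are free of $y$, and they are martingale differences in $t$. By Assumption~\ref{a2} and model \eqref{eq:model}, for every fixed $\mu$,
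\[
EU(\beta;\mu,Y^\circ)=\Psi(\beta):=T^{-1}\sum_tE\bigl[I_tv_tY_t(0)S_t\{e^{-S_t^\top(\beta-\beta^*)}-1\}\bigr].
\]
Hence $\Psi(\beta^*)=0$, $\partial_\beta\Psi(\beta^*)=-J$, and $\partial_\beta\Psi$ is Lipschitz on $\Theta$. On a bounded interval, $x(1-e^{-x})\ge x^2/C$. It follows that $-(\beta-\beta^*)^\top\Psi(\beta)\ge\|\beta-\beta^*\|^2/C$, and so
\begin{equation}\label{eq:mono}
\|\beta-\beta^*\|\le C\|\Psi(\beta)\|\qquad(\beta\in\Theta).
\end{equation}

\begin{lem}\label{lem:z}
Assume model \eqref{eq:model} and Assumptions~\ref{a1}--\ref{a3} and~\ref{a6}. Let $y$ and $y^\dagger$ be pseudo-outcomes that, jointly with the data, are i.i.d.\ across individuals. Suppose $|y_t^\dagger|\le B$ for a constant $B$, and $EU(\cdot\,;0,y^\dagger)=\Psi$ on $\Theta$. Put $D=U(\cdot\,;0,y)-U(\cdot\,;0,y^\dagger)$, and suppose $E\|\Pn D\|_*^2\le\gamma^2$.
\begin{enumerate}
\item[(i)] The estimator computed from $y$ has root mean squared error at most $C(n^{-1/2}+\gamma)$.
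\item[(ii)] If also $E\|D\|_*^2\le n\gamma^2$, Condition N holds for $y^\dagger$, and $n\gamma^2=o(\lambda_n)$, then \eqref{eq:can} holds, with $\Sigma$ computed from $y^\dagger$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\hat\Psi=\Pn U(\cdot\,;\hat\mu,y)$. Within each half of the sample, and given the other half, the functions $U(\cdot\,;\hat\mu,y^\dagger)$ are i.i.d.\ with mean $\Psi$. Their coefficients are bounded by $CC_0^{k+1}$. So \eqref{eq:series} gives $(E\|\hat\Psi-\Psi\|_*^2)^{1/2}\le C(n^{-1/2}+\gamma)$. Because $\|\hat\Psi(\hat\beta)\|\le\|\hat\Psi(\beta^*)\|$, we have $\|\Psi(\hat\beta)\|\le2\|\hat\Psi-\Psi\|_*$. Now \eqref{eq:mono} proves (i).

In (ii), $\lambda_n\le C$, so $\gamma=o(n^{-1/2})$. Thus $\hat\beta-\beta^*$ and $\hat J-J$ are $O_p(n^{-1/2})$. With probability tending to one, $\hat\beta$ is interior and $\hat J$ is invertible. The first-order condition for minimizing $\|\hat\Psi\|^2$ then gives $\hat\Psi(\hat\beta)=0$. Integrating $\partial_\beta\hat\Psi$ from $\beta^*$ to $\hat\beta$ yields
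\[
J(\hat\beta-\beta^*)=\hat\Psi(\beta^*)+O_p(n^{-1}).
\]
Write $U^\dagger=U(\beta^*;\mu^\dagger,y^\dagger)$ and $V=U(\beta^*;\hat\mu,y^\dagger)-U^\dagger$. Given the training half, $V$ is an average of $T$ martingale differences. It has mean zero and second moment at most $C\|\hat\mu-\mu^\dagger\|^2/T=o_p(\lambda_n)$. Hence $\Pn V=o_p(\sqrt{\lambda_n/n})$ and $\Pn\|V\|^2=o_p(\lambda_n)$. Both $\gamma$ and $n^{-1}$ are $o(\sqrt{\lambda_n/n})$, so
\[
J(\hat\beta-\beta^*)=\Pn U^\dagger+o_p(\sqrt{\lambda_n/n}).
\]
Scale $c$ so that $a=J^{-1}c$ has norm one, and let $\tau^2=a^\top\Omega a=c^\top\Sigma c\ge\lambda_n$. The variable $a^\top U^\dagger/\tau$ has mean zero and variance one, and it is bounded by $C\lambda_n^{-1/2}=o(\sqrt n)$. Lindeberg's theorem gives $\sqrt n\,c^\top(\hat\beta-\beta^*)/\tau\to N(0,1)$. Chebyshev's inequality gives $\Pn(a^\top U^\dagger)^2/\tau^2\to1$ in probability. Finally,
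\[
\Pn\|U(\hat\beta;\hat\mu,y)-U^\dagger\|^2\le3\Pn\|D\|_*^2+C\|\hat\beta-\beta^*\|^2+3\Pn\|V\|^2=o_p(\lambda_n),
\]
and $\|\hat J^{-1}c-a\|=O_p(n^{-1/2})=o_p(\tau)$. The triangle inequality in $L_2(\Pn)$ gives $(c^\top\hat\Sigma c)^{1/2}=\tau+o_p(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $y=y^\dagger=\tilde Y$ and $\gamma=0$ in Lemma~\ref{lem:z}. The coefficient of $y_t$ in $U$ is $\cG_t$-measurable, so Proposition~\ref{prop:pseudo}(a) gives $EU(\cdot\,;0,\tilde Y)=\Psi$. In case (a) we may take $B=2$. In case (b), the first inequality in \eqref{eq:contract} allows $B=1+(1-\bar p)^{-\Delta_0^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pretest}]
In both situations $0\le\tilde Y_t\le2$ and $0\le W_tY_{t,\Delta}\le(1-\bar p)^{-\Delta}$. Also $EU(\cdot\,;0,WY)=\Psi$, by Proposition~\ref{prop:pseudo} with washout length $\Delta$.

Suppose $EU(\cdot\,;0,\tilde Y)=\Psi$ on $\Theta$, as is always true in (i). By \eqref{eq:series}, the left side of \eqref{eq:test} is $O_p\{(1-\bar p)^{-\Delta}n^{-1/2}\}$. So $\tilde Y$ is selected with probability tending to one, and Lemma~\ref{lem:z} applies to it.

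Otherwise we are in (ii), and the two means differ at some $\beta\in\Theta$. By the law of large numbers, \eqref{eq:test} fails with probability tending to one. Lemma~\ref{lem:z} then applies to $WY$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:approx}]
Let $y_t^\dagger$ be the result of running \eqref{eq:rec} with $r_s$ in place of $R_{t+s+1}$. Then \eqref{eq:key} holds without washout, so $y_t^\dagger$ satisfies Proposition~\ref{prop:pseudo}(a) and (b). It equals $\tilde Y_t$ unless window $t$ contains a clean lag with $R_{t+s+1}\ne r_s$. So $\|D\|_*$ is at most $C$ times the fraction of such windows, which lies in $[0,1]$ and has mean $\eta$. Apply Lemma~\ref{lem:z}(i) with $\gamma=C(\eta+n^{-1/2})$.
\end{proof}

\section{Technical Details for wo-EMEE2}

\subsection{Proof of Proposition~\ref{prop:thin}}

Condition on $\cG_t$. Given the earlier treatments and marks, each mark in Step 1 equals one with probability $\bar p$. The marks are therefore i.i.d.\ Bernoulli$(\bar p)$. Step 2 never changes a mark from one to zero. So a lag whose $m$ marks are zero is clean, and we may replace $R_{t+s+1}$ by the fixed number $r_s$ in the scan.

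Let $F_s(\zeta)$ be the generating function of the count from a scan that starts at lag $s$ with i.i.d.\ marks. Put $F_s=1$ for $s<0$. If $r_s=0$, then $F_s=F_{s-1}$.

If $r_s=1$, lag $s$ is counted with probability $\kappa$. Whether or not it is counted, the block $(\tilde A_{s-m+1},\ldots,\tilde A_s)$ afterwards has the i.i.d.\ law conditioned on being nonzero. The block, the count indicator and the marks before the block are thus independent. The last one in the block is at position $s-j+1$ with probability
\[
\alpha_j=\bar p(1-\bar p)^{j-1}/(1-\kappa),\qquad 1\le j\le m.
\]
That mark prevents a count at lags $s-j+1,\ldots,s-1$. Given $j$, the marks at positions up to $s-j$ are again i.i.d. Hence
\[
F_s(\zeta)=(1-\kappa+\kappa\zeta)\sum_{j=1}^m\alpha_jF_{s-j}(\zeta).
\]
By induction, $F_s(\zeta)=\Phi_s(1-\kappa+\kappa\zeta)$ for $s\ge0$, where $\Phi_s$ is a probability generating function of degree at most $s+1$ with $\Phi_s(0)=\prod_{u=0}^s(1-r_u)$. Take $N$ with generating function $\Phi_{\Delta-1}$. \qed

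\subsection{Value of the Linear Program}

The bounds of Polyanskiy et al.\ (2017) determine the value only up to a logarithmic factor. We therefore estimate it directly, using their map from a half-plane to the disk.

\begin{lem}\label{lem:lp}
If $b>1$, then $M^{-1/2}\le\varepsilon\le\min\{b^\Delta M^{-1/2},C\rho(M)\}$, with $C$ depending only on $b$.
\end{lem}

\begin{proof}
The objective is at least $|h(0)-1|+M^{-1/2}|h(0)|\ge M^{-1/2}$. The choice $h(k)=(-b)^k$ has no bias and gives the first upper bound.

\textbf{Step 1.} Let $g$ be a rational function with no real pole, with $g(0)=0$ and $g(y)=O(|y|^{-3})$ at infinity. We claim that for all $\Lambda>0$ and $k\ge0$,
\begin{equation}\label{eq:osc}
\Bigl|\int_{\mathbb R}e^{i\phi(y)}g(y)\,dy\Bigr|\le C_g\Lambda^{-1/2},\qquad\phi(y)=\Lambda y-2k\arctan y .
\end{equation}
This is trivial for $\Lambda<1$. For $\Lambda\ge1$ we use van der Corput's lemma (Stein, 1993, Chapter VIII, \S1.2). It states that if $|\phi^{(l)}|\ge\lambda$ on an interval, where $l=2$, or $l=1$ and $\phi'$ is monotone, then the integral over that interval is at most $C\lambda^{-1/l}(\sup|g|+\int|g'|)$ in modulus.

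If $k\le\Lambda/4$, then $\phi'\ge\Lambda/2$ and $\phi'$ is monotone on each half-line. This gives the bound $C_g/\Lambda$. If $k>\Lambda/4$, consider $2^j\le|y|\le2^{j+1}$ for $j\in\mathbb Z$, and put $\omega_j=\min(2^j,2^{-3j})$. On these two intervals, $|\phi''|=4k|y|/(1+y^2)^2\ge\Lambda\omega_j/C$ and $\sup|g|+\int|g'|\le C_g\omega_j$. They contribute at most $C_g(\omega_j/\Lambda)^{1/2}$. Summing over $j$ proves \eqref{eq:osc}.

\textbf{Step 2.} Define
\[
z(\sigma)=\frac{\sigma-1}{\sigma+1},\qquad\zeta(\sigma)=\frac{\sigma-2b-1}{\sigma+1},\qquad
\psi(\sigma)=\frac{16\,\sigma(b-\sigma)}{(b-1)(\sigma-1)(\sigma+1)^4}.
\]
Then $1-\kappa+\kappa\zeta=z$. In the strip $0\le\operatorname{Re}\sigma\le b$, the only pole of $\psi$ is at $1$, with residue $1$. For $L>0$ put
\[
h(k)=\frac1{2\pi i}\int_{\operatorname{Re}\sigma=b}\zeta(\sigma)^ke^{L(\sigma-1)}\psi(\sigma)\,d\sigma ,
\]
which is real by conjugate symmetry. Averaging over $k\sim\Bin(N,\kappa)$ replaces $\zeta^k$ by $z^N$. The integrand is then $O(|\sigma|^{-3})$ at infinity in the strip, so the residue theorem gives
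\[
Eh\{\Bin(N,\kappa)\}-\one(N=0)=\frac1{2\pi i}\int_{\operatorname{Re}\sigma=0}z(\sigma)^Ne^{L(\sigma-1)}\psi(\sigma)\,d\sigma .
\]
Now $z(iy)=\zeta\{b+i(b+1)y\}=-e^{-2i\arctan y}$ and $\psi(0)=\psi(b)=0$. So \eqref{eq:osc} applies to both integrals, with $\Lambda=(b+1)L$ in the first and $\Lambda=L$ in the second. It gives $|h|\le Ce^{(b-1)L}L^{-1/2}$ and a bias of at most $Ce^{-L}L^{-1/2}$. Take $L=(\log M)/(2b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

We apply Lemma~\ref{lem:z} with $y_t=1-h(K_t)$ and $y^\dagger=Y^\circ$. Let $\cG_t^+$ be $\cG_t$ enlarged by the random numbers used for windows before $t$. Those numbers are independent of the data and of the numbers for window $t$, so Proposition~\ref{prop:thin} also holds given $\cG_t^+$. With \eqref{eq:lp} and $\varepsilon\ge M^{-1/2}$, it shows that $e_t=y_t-Y_t^\circ$ satisfies
\[
|E(e_t\mid\cG_t^+)|\le\varepsilon,\qquad|e_t|\le1+\max|h|\le2\varepsilon\sqrt M .
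\]
The coefficients of $D$ have the form $D_k=T^{-1}\sum_tV_{kt}e_t$, where $V_{kt}$ is $\cG_t$-measurable and $\|V_{kt}\|\le c_k=CC_0^{k+1}$. Write $D_k=D_k'+D_k''$, where $D_k''$ has $E(e_t\mid\cG_t^+)$ in place of $e_t$. Then $\|D_k''\|\le c_k\varepsilon$ and $ED_k'=0$.

If $t'\ge t+\Delta$, term $t$ of $D_k'$ is $\cG_{t'}^+$-measurable, so it is orthogonal to term $t'$. Therefore
\[
E\|D_k'\|^2\le4c_k^2\varepsilon^2M\min(1,2\Delta/T)\le16c_k^2n\varepsilon^2,\qquad E\|\Pn D_k'\|^2\le16c_k^2\varepsilon^2 .
\]
By \eqref{eq:series}, both moment conditions of Lemma~\ref{lem:z} hold with $\gamma=C\varepsilon$. Lemmas~\ref{lem:z} and~\ref{lem:lp} complete the proof. \qed

\section{Proofs of the Lower Bounds}

We use Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2). If two laws of the data are within total variation $1/2$, every estimator has mean absolute error at least a quarter of the difference between their parameters under one of them. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ suffices.

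\subsection{Two Distributions That Thinning Makes Close}

For a distribution $\nu$ on $\{0,1,\ldots\}$, let $\nu^x$ be the law of $\Bin(N,x)$ with $N\sim\nu$. Extend this map linearly to summable sequences. Building such pairs from analytic generating functions follows Polyanskiy et al.\ (2017).

\begin{lem}\label{lem:pair}
For $L\ge1$ and $0<\delta\le1$ there are distributions $\nu_+,\nu_-$ such that
\[
\nu_+(0)-\nu_-(0)=\frac{\delta e^{-L}}{15\sqrt L},\qquad
\chi^2(\nu_+^x\,\|\,\nu_-^x)\le4\delta^2e^{-2L(1/x-1)}\quad(0<x\le1).
\]
\end{lem}

\begin{proof}
For $\Lambda\ge1$, let $f_\Lambda(z)=(1-z)^2\exp\{-\Lambda(1+z)/(1-z)\}=\sum_kf_{\Lambda,k}z^k$. On the unit disk, $|f_\Lambda|\le4$ and $|f_\Lambda'|\le4+2\Lambda\le6\Lambda$. Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_k(1+k/\Lambda)^2f_{\Lambda,k}^2\le2(16+36)=104 .
\end{equation}
Since $\sum_k(1+k/L)^{-2}\le2L$, the Cauchy--Schwarz inequality gives $\sum_k|f_{L,k}|\le15\sqrt L$. Letting $z\uparrow1$ gives $\sum_kf_{L,k}=0$. Put $u_k=f_{L,k}/(30\sqrt L)$. Let $\nu_0$ be the Poisson mixture whose mean has density $L/(L+y)^2$ on $y>0$. Define
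\[
\nu_\pm=(1-\|u\|_1)\nu_0+|u|\pm\delta u .
\]
These are distributions with $\nu_\pm\ge\nu_0/2$, and they have the stated difference at zero.

Let $\Lambda=L/x$. Direct substitution shows that $f_L(1-x+x\zeta)=x^2e^{-L(1/x-1)}f_\Lambda(\zeta)$. Thus
\[
u^x_k=x^2e^{-L(1/x-1)}f_{\Lambda,k}/(30\sqrt L).
\]
By Jensen's inequality for a gamma variable with mean $k+1$,
\[
\nu_0^x(k)=\int_0^\infty\frac{e^{-y}y^k}{k!}\,\frac{xL}{(xL+y)^2}\,dy\ge\frac{xL}{(xL+k+1)^2}\ge\frac{x^3}{4L(1+k/\Lambda)^2}.
\]
With \eqref{eq:pars}, we obtain $\chi^2\le8\delta^2\sum_k(u_k^x)^2/\nu_0^x(k)\le(3328/900)\,x\,\delta^2e^{-2L(1/x-1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Members of $\mathcal P$ satisfy Assumption~\ref{a6} with $v_t=1$ and $C_0=2$. The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:second}.

\textbf{Step 1: the term $n^{-1/2}$.} Let $R_{j+1}(\bar a_j)=\max(a_j,\xi)$, with one variable $\xi\sim\text{Bernoulli}(\theta)$ for each individual. Then $\beta^*=-\log\theta$. The choices $\theta=1/2+1/(4\sqrt n)$ and $\theta=1/2$ give members of $\mathcal P$ whose $n$-sample divergence is at most $1/4$. Hence $\mathcal R\ge1/(16\sqrt n)$. This proves (a).

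\textbf{Step 2: a family with a constant effect.} Let $\kappa<1/2$ and $\Delta\ge2m$. Put
\[
\Delta'=\lfloor\Delta/2\rfloor,\qquad\ell=\Delta+\Delta',\qquad d=\lfloor(\Delta-\Delta')/m\rfloor\ge\Delta/(4m).
\]
For each individual, choose a uniformly random residue class modulo $\ell$, and call its members \emph{anchors}. Each anchor $j_0$ begins a \emph{cycle} $\{j_0,\ldots,j_0+\ell-1\}$. The cycle has $d$ \emph{sites} $j_0+\Delta'+km$, $1\le k\le d$. Independently in each cycle, draw $N\sim\nu$ and place $N$ balls independently and uniformly on its sites. Set $R_{j+1}(\bar a_j)=1$ exactly when one of the following holds:
\begin{itemize}
\item $a_j=1$, or $j$ is an anchor;
\item $j\ge m$ is an occupied site and $a_{j-m+1}=\cdots=a_j=0$.
\end{itemize}
There are no other covariates. Assumptions~\ref{a1}--\ref{a5} hold, and $Y_t(1)=1$.

The window $\{t,\ldots,t+\Delta-1\}$ contains no anchor exactly when $j_0<t\le j_0+\Delta'$ for some anchor $j_0$. This has probability $\Delta'/\ell\in[1/4,1/3]$. Such a window lies in one cycle and contains all of its sites, and each site is at least $t+m$. So in this case $Y_t(0)=\one(N\ge1)$. For every $t$, therefore,
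\[
EY_t(0)=1-(\Delta'/\ell)\nu(0)\ge2/3 .
\]
The distribution belongs to $\mathcal P$, with $\beta^*=-\log\{1-(\Delta'/\ell)\nu(0)\}$. For the pair in Lemma~\ref{lem:pair}, the two values of $\beta^*$ differ by at least $\delta e^{-L}/(60\sqrt L)$.

\textbf{Step 3: the divergence.} Extend the treatments to an i.i.d.\ sequence indexed by $\mathbb Z$. Call a site $j$ \emph{revealed} if $A_{j-m+1}=\cdots=A_j=0$. The data are a function of the anchors, the treatments, and the ball counts at the revealed sites of the cycles that meet $\{1,\ldots,T+\Delta-1\}$. Over all individuals there are at most $4M$ such cycles. They are independent given the anchors and treatments.

Let $x$ be the fraction of revealed sites in a cycle. Distinct sites involve disjoint sets of treatments, so $xd\sim\Bin(d,\kappa)$. Given the treatments, the total revealed count has law $\nu_\pm^x$. Given that total, its allocation to the sites has the same law under both hypotheses. The cycle thus contributes at most $E\chi^2(\nu_+^x\|\nu_-^x)$ to the divergence, with no contribution when $x=0$.

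By convexity, $1/x-1\ge b-(x-\kappa)/\kappa^2$. By Hoeffding's lemma, $Ee^{\lambda(x-\kappa)}\le e^{\lambda^2/(8d)}$. The total divergence is therefore at most
\begin{equation}\label{eq:kl}
16M\delta^2\exp\{-2bL+L^2/(2\kappa^4d)\}.
\end{equation}

\textbf{Step 4: choice of parameters.} Take
\[
L=\max\bigl[1,\min\{\sqrt{\Delta/m},\,(\log M)/(2b)\}\bigr],\qquad\delta=c_0e^{bL}M^{-1/2}.
\]
Then $L^2\le4d$ and $\delta\le c_0e^b$. For a small enough $c_0=c_0(\kappa)$, we have $\delta\le1$, and \eqref{eq:kl} is at most $1/2$. Le Cam's bound gives
\[
\mathcal R\ge\frac{c_0}{240}\,\frac{e^{(b-1)L}}{\sqrt{ML}} .
\]
In (b), $L=\max\{1,(\log M)/(2b)\}$, and the right side is of order $\rho(M)$. Together with Step 1, this proves (b). In (c), $M=n$ and $L\to\infty$, so $\sqrt n\,\mathcal R\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

\textbf{Part (a).} Every term of the pd-EMEE equation contains the factor
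\[
W_t\bigl[Y_{t,\Delta}-\exp\{g(H_t)^\top\alpha+A_tS_t^\top\beta\}\bigr],
\]
where $g(H_t)^\top\alpha$ is its working model. By a union bound, with the stated probability every window contains a further treatment. Then $Y_{t,\Delta}=0$ implies $W_t=0$, so all these factors vanish at $(\alpha,\beta)=(0,0)$.

\textbf{Part (b).} Let $R_2=a_1$ and $R_{\Delta+1}=\xi$, let the other sub-outcomes be zero, and include no other covariates. Taking $\xi=1$ gives $\beta^*=0$, and taking $\xi\sim\text{Bernoulli}(1/2)$ gives $\beta^*=\log2$. For $T=1$, pd-EMEE2 and its regressions use only $(H_\Delta,A_\Delta,W_1Y_{1,\Delta})$. This triple involves $\xi$ only when $A_1=\cdots=A_\Delta=0$. The two laws of the $n$ triples are thus within total variation $n(1-p)^\Delta$, and Le Cam's bound applies.

\textbf{Part (c).} Let $\xi\sim\text{Bernoulli}(1/2)$. Under the first law every sub-outcome equals $\xi$, so $\beta^*=0$. The second law is the same, except that $R_{j+1}(\bar a_j)=1$ whenever $j\ge\Delta$ and $a_{j-\Delta+1}=\cdots=a_j=0$. Under it, $Y_t(0)=1$ and $Y_t(1)=\xi$ for all $t$, so $\beta^*=-\log2$. The two data sets agree unless some individual has $\Delta$ successive non-treatments. This has probability at most $nT(1-p)^\Delta$, and Le Cam's bound applies. \qed

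\section{Formulas for Table~\ref{tab}}\label{app:num}

Put $x=1/(1-p)$. Each estimator has influence function $2Q\{A_1/p-(1-A_1)/(1-p)\}$ for a centered variable $Q$ that is independent of $A_1$. Observing $Y_1^\circ$ gives $Q=Y_1^\circ-1/2$, so the relative variance is $4EQ^2$. With sums over $0\le s<\Delta$, the values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
&$Q$&$4EQ^2$\\
\midrule
EMEE&$w(0,\Delta-1]\,(Y_{1,\Delta}-\tfrac12)$&$x^{\Delta-1}$\\
pd-EMEE&$W_1(Y_{1,\Delta}-\tfrac12)$&$q\sum_s\{x(1-q)\}^s+x^{\Delta-1}/2$\\
pd-EMEE2&$\sum_sw(0,s]\,(r_s-q)(1-q)^{\Delta-1-s}\prod_{u=0}^{s-1}(1-r_u)$&$\frac q{1-q}\sum_s\{x/(1-q)\}^s$\\
wo-EMEE&$\tfrac12-\prod_{s=0}^{\Delta-1}(1-w_sr_s)$&$4(1-q)\{1-q(2-x)\}^{\Delta-1}-1$\\
\bottomrule
\end{tabular}
\end{center}
The first two estimators are log ratios of weighted means. The third row follows from summation by parts in the pd-EMEE2 augmentation, and its terms are orthogonal. The last column uses independence, $(1-q)^\Delta=1/2$, and $Ew_s^2=x$ for $s\ge1$.

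\end{document}
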